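# Solving the Forward Regression Equation for Censored Outcomes: Existence, Hardness and the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward regression estimates a single index from right censored data through a version of the Cox score equation in which the link is unspecified. We ask whether this equation can always be solved. A root exists for every covariate density with finite mean and every bounded hazard, whether or not the single-index model holds. The complexity of finding a root depends on the parity of the number of covariates: the problem is PPAD-complete when this number is odd, and PPA-complete when it is even. This is true of the kernel version of the equation. It is also true of the least squares version, which has a closed-form solution when the risk-set covariances are proportional. Hardness persists for independent samples with Gaussian risk sets and the usual bandwidth. The proofs establish the same dichotomy for computing a real eigenvector of a third-order tensor.

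**Keywords:** Estimating Equations; Sufficient Dimension Reduction; Survival Analysis; Tensor Eigenvectors; Total Search Problems.

## 1 Introduction

Many methods for censored data are defined by an estimating equation, and their theory begins by taking a solution. In the Cox model this causes little difficulty, since the score is the gradient of a concave function. Dimension reduction replaces the exponential link by an unknown one. For a hazard depending on $X\in\mathbb R^p$ through one linear combination, Sun, Zhu, Wang and Zeng (2017) proposed the forward regression equation

$$
\Psi(b)=E\int_0^\tau\big[X-E\{X\mid Y(u)=1,\,b^\top X\}\big]\,dN(u)=0,\qquad \|b\|=1, \tag{1}
$$

where $N(u)$ counts observed failures and $Y(u)$ is the at-risk indicator. They minimize the norm of a kernel estimate of $\Psi$ by descent on the sphere, and they also apply it to data with two indices. For a related equation they remove the optimization altogether by assuming that each risk set satisfies the linearity condition and that the risk-set covariances are proportional. They raise the problem of relaxing these two conditions.

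The theory of such equations is usually developed under a correct model; see Ma and Zhu (2012), Zhao, Ma and Lu (2017), and Balabdaoui, Groeneboom and Hendrickx (2019). Bateni et al. (2026) give an existence theorem for monotone single-index predictors of a binary outcome, in the setting of omniprediction. We know of no work on whether (1) has a root for an arbitrary distribution, or on the cost of finding one.

The appropriate complexity classes are PPAD and the larger class PPA (Papadimitriou, 1994). Computing a Nash equilibrium is complete for the first (Daskalakis, Goldberg and Papadimitriou, 2009; Chen, Deng and Teng, 2009). Integer factoring reduces, with randomization, to the second (Jeřábek, 2016). The closest results concern functions specified by circuits. Finding a zero of a tangent field on an even-dimensional sphere is PPAD-complete (Goldberg and Hollender, 2021), whereas Sperner problems on non-orientable manifolds can be PPA-complete (Grigni, 2001; Deng et al., 2016). For tensors, Hillar and Lim (2013) prove NP-hardness when the eigenvalue is prescribed or extremal. That does not determine the cost of finding an arbitrary real eigenvector, which a third-order tensor always has (Kaplan and Yorke, 1979).

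In this paper, we settle both questions about (1). First, a root always exists, so a small value of the criterion is no evidence for a single index. Second, finding a root from a data set is PPAD-complete for odd $p$ and PPA-complete for even $p$. An arbitrarily small departure from proportional covariances is enough. Third, the same classification holds for tensor eigenvectors. Last, the equation remains hard on random samples whose risk sets are exactly Gaussian.

## 2 Estimating equations and their roots

### 2.1 The population equation

Let $T$ and $C$ be the failure and censoring times, with follow-up ending at $\tau<\infty$. Write $Y=\min(T,C)$, $\delta=I(T\le C)$, $N(u)=I(Y\le u,\delta=1)$ and $Y(u)=I(Y\ge u)$. For a $p\times d$ matrix $B$ with orthonormal columns and a bounded measurable weight $\phi:[0,\tau]\to\mathbb R^d$, put

$$
\Psi_\phi(B)=E\int_0^\tau\big[X-E\{X\mid Y(u)=1,\,B^\top X\}\big]\phi^\top(u)\,dN(u).
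$$

Equation (1) is the case $d=1$, $\phi=1$. Throughout, $p\ge2$, $b$ is a unit vector and $Q_b=I-bb^\top$.

**Assumption 1.** The times $T$ and $C$ are independent given $X$, the covariate has a density and a finite mean, and the failure hazard $\lambda(u\mid x)$ is bounded.

No index structure is assumed.

### 2.2 Two sample versions

Given data $(X_i,Y_i,\delta_i)$, $i\le n$, let $R_i=\{j:Y_j\ge Y_i\}$.

**Example 1.** The kernel version used by Sun et al. is

$$
\widehat\psi_K(b)=\frac1n\sum_{i=1}^n\delta_i\left[X_i-\frac{\sum_{j\in R_i}X_jK\{b^\top(X_j-X_i)/h\}}{\sum_{j\in R_i}K\{b^\top(X_j-X_i)/h\}}\right].
$$

Its component along $b$ is a smoothing error, of size at most $h$ if $K\ge0$ is supported on $[-1,1]$. We therefore call $b$ a root when $Q_b\widehat\psi_K(b)=0$. Section 5 treats the full norm $\|\widehat\psi_K(b)\|$.

**Assumption 2.** The kernel is even, nonnegative, bounded, Lipschitz and computable to any number of bits in polynomial time. Near zero, $K(s)=K(0)-\kappa s^2+O(s^4)$ with $K(0)>0$ and $\kappa>0$.

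The Gaussian and Epanechnikov kernels qualify.

**Example 2.** The linearity condition suggests replacing the smoother by least squares within each risk set. Let $\bar X_i$ and $\widehat\Sigma_i$ be the mean and covariance in $R_i$, with $\widehat\Sigma_i$ nonsingular whenever $\delta_i=1$. This gives

$$
\widehat\psi_L(b)=\frac1n\sum_{i=1}^n\delta_i\left(I-\frac{\widehat\Sigma_i bb^\top}{b^\top\widehat\Sigma_i b}\right)(X_i-\bar X_i),
$$

which is orthogonal to $b$. If every $\widehat\Sigma_i$ is proportional to one matrix $\Sigma$, then $b\propto\Sigma^{-1}\sum_i\delta_i(X_i-\bar X_i)$ is a root. When this sum vanishes, every $b$ is a root.

**Theorem 1 (Existence).** *Under Assumption 1, the equation $\Psi_\phi(B)=0$ has a solution for every $1\le d<p$. The equation $\widehat\psi_L(b)=0$ always has a solution, and so does $Q_b\widehat\psi_K(b)=0$ under Assumption 2.*

## 3 A Path-Following Algorithm

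Call $F$ an *even tangent field* if $F(-b)=F(b)$ and $b^\top F(b)=0$. We consider three such fields:

$$
F(b)=Q_b\widehat\psi_K(b),\qquad F(b)=\widehat\psi_L(b),\qquad F(b)=Q_bH(b). \tag{2}
$$

Here $H_i(b)=\sum_{j,k}H_{ijk}b_jb_k$ is a quadratic map. The zeros of the third field are the real eigenvectors of the tensor $(H_{ijk})$.

The *root problem* takes as input the rational data and bandwidth, or the tensor, together with $0<\varepsilon\le1$. It asks for a nonzero rational $x$ such that $b=x/\|x\|$ has $\|F(b)\|\le\varepsilon$. Answers are checked by a fixed finite-precision test that accepts every residual at most $\varepsilon/2$ and none above $\varepsilon$.

A problem belongs to PPA if it reduces in polynomial time to the following task. A circuit lists the neighbours of each vertex in a graph of maximum degree two. One endpoint of a path is given, and another endpoint in the graph must be found. The class PPAD is defined in the same way with directed paths.

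**Algorithm 1.** Path following for an even tangent field.

*Input:* $F$ and $\varepsilon$.

*Step 1.* On $[-3,3]^p$, put $\vartheta(x)=\max(0,\|x\|_\infty-2)$ and
$$G(x)=\{1-\vartheta(x)\}x+\vartheta(x)F(x/\|x\|).$$

*Step 2.* Take a grid of mesh $s$, with $1/s$ an integer. Use the simplices whose successive vertices differ by $se_{\pi(1)},\dots,se_{\pi(p)}$ for a permutation $\pi$. Choose $s$ so that each $G_i$ varies by at most $\varepsilon'=\varepsilon/(16p)$ on a simplex.

*Step 3.* When a vertex is visited, compute each $G_i$ there to within $\varepsilon'$. Use exact values on $[-2,2]^p$ and identical values at antipodal boundary vertices. Colour the vertex by the first negative coordinate, or by $p+1$ if there is none.

*Step 4.* Start at the simplex with vertices $-s(e_{k+1}+\dots+e_p)$, $0\le k\le p$. Walk through facets coloured $1,\dots,p$, without turning back. On leaving the cube, re-enter through the antipodal facet. Stop at a simplex carrying all $p+1$ colours.

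*Output:* its vertex of colour $p+1$.

**Proposition 1.** *For each field in (2), Algorithm 1 terminates and solves the root problem. The problem lies in PPA, and its restriction to odd $p$ lies in PPAD.*

The walk takes place in the real projective space of dimension $p$, which is orientable exactly when $p$ is odd. It may be exponentially long.

## 4 Computational Completeness

The upper bounds in Proposition 1 are exact. We state the result for tensors first, since the statistical results are deduced from it.

**Theorem 2.** *The root problem for $Q_bH(b)$ is PPAD-complete when restricted to odd $p$, and PPA-complete when restricted to even $p$. Hardness holds with $|H_{ijk}|\le1$ and $1/\varepsilon$ bounded by a polynomial in the input length.*

**Theorem 3 (Parity Dichotomy).** *Fix a kernel satisfying Assumption 2. For each of Examples 1 and 2, the root problem is PPAD-complete when restricted to odd $p$, and PPA-complete when restricted to even $p$. Hardness holds with $\|X_i\|\le1$ and polynomially bounded $1/\varepsilon$.*

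*In Example 2, for any fixed $a>0$, hardness also holds when every $\widehat\Sigma_i$ with $\delta_i=1$ is proportional to a matrix within $p^{-a}$ of the identity.*

**Remark 1.** Unless PPA = PPAD, no polynomial-time transformation can give every data set an odd number of covariates in such a way that each new root yields an old one. In particular, adding a dummy covariate cannot remove the distinction.

## 5 Examples with Gaussian Risk Sets

In Theorem 3 the data contain ties, and the bandwidth is large relative to their spread. Neither feature is needed for hardness.

Let $0\preceq S_j\preceq I$ for $j\le p$, let $0<\rho\le p^{-2}$, and put $\Omega_j=I+\rho(S_1+\dots+S_j)$, with $\Omega_0=I$. Take $X\sim N(0,I_p)$ and $\tau=3p$. For $j=1,\dots,p$, use the following hazards.

| Time interval | Failure hazard $\lambda$ | Censoring hazard |
|---|---|---|
| $(3j-3,3j-2]$ | $\{1+\alpha_j\sin(e_j^\top\Omega_{j-1}x)\}/p$ | $2/p-\lambda$ |
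| $(3j-2,3j-1]$ | $0$ | $\rho\,x^\top S_jx/2$ |
| $(3j-1,3j]$ | $\{1-\alpha_j'\sin(e_j^\top\Omega_jx)\}/p$ | $2/p-\lambda$ |

The constants $\alpha_j,\alpha_j'\in(0,1]$ are specified in Section E. Every risk set is a centred Gaussian with covariance within $1/p$ of the identity. Thus the linearity condition holds exactly, and the covariances are nearly proportional.

**Theorem 4.** *Fix $0<\gamma\le1/30$. Use the Gaussian kernel with a bandwidth between two fixed positive multiples of $n^{-1/5}$, and draw $n\ge p^{40}$ independent observations from one of these models.*

*(a) With probability tending to one as $n\to\infty$, uniformly over the models, some $b$ satisfies $\|\widehat\psi_K(b)\|\le n^{-\gamma}$.*

*(b) Suppose a polynomial-time algorithm finds such a $b$ with probability at least $1/2$, for all these models and all sufficiently large $n\ge p^{40}$. Then every problem in PPA can be solved in randomized polynomial time.*

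Such an algorithm would therefore compute Nash equilibria and factor integers.

**Example 3.** For every $p$, the family contains models in which (1) has exactly $2^p-1$ roots up to sign, each with nonsingular derivative on the sphere.

## 6 Discussion

The forward equation always has a root, but no algorithm can be both fast and always successful unless all of PPA is tractable. Dropping the proportional covariance condition already takes the least squares equation from a closed form to a complete problem.

These are worst-case results. The reductions use large polynomial sample sizes, and they do not impose the single-index model. If that model holds with index $\beta$ and a strictly increasing link, then

$$
\beta^\top\Psi(b)=\int_0^\tau E\big[Y(u)\operatorname{cov}\{\beta^\top X,\lambda(u\mid X)\mid Y(u)=1,b^\top X\}\big]\,du>0\qquad(b\ne\pm\beta),
$$

so the root is unique up to sign. This covariance argument is familiar from monotone single-index regression (Balabdaoui et al., 2019). Our results concern fitting one index without knowing that one is enough.

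For $d>1$, orientability suggests that the parity of $p-d$ takes over the role of the parity of $p$. We have proved only existence in that case.

# Supplementary Material

## A Proof of Theorem 1

We use the topological lemma behind the centre transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992). If each of $d$ continuous maps assigns to every $d$-dimensional subspace $S\subset\mathbb R^p$ a vector in $S^\perp$, then the maps have a common zero. With $d=1$, this proves both sample statements.

The $d$ columns of $\Psi_\phi(B)$ depend only on the span of $B$ and are orthogonal to it. It remains to prove continuity. Fix $u$, and let $f$ be the subdensity of $X$ on $\{Y(u)=1\}$. For integrable $g$, write $g_B(z)=\int g(Bz+B_\perp y)\,dy$, where $(B,B_\perp)$ is orthogonal. The contribution of time $u$, before multiplication by $\phi^\top(u)$, is

$$
\int x\lambda f\,dx-\int (xf)_B\,\frac{(\lambda f)_B}{f_B}\,dz,
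$$

with $0/0=0$. Rotations act continuously on $L^1$, so the three marginals are $L^1$-continuous in $B$. The ratio is bounded by $\sup\lambda$. If $B_k\to B$, it converges almost everywhere on $\{f_B>0\}$ along a subsequence of any subsequence, and $(xf)_B$ vanishes almost everywhere off that set. Hence the display is continuous in $B$. It is bounded by $2E\|X\|\sup\lambda$, so integration over $u$ preserves continuity. ∎

## B Proof of Proposition 1

Each field in (2) is computable in polynomial time, and its size and Lipschitz constant have bounds of polynomial bit length. In Example 1 this follows because the denominators are at least $K(0)$. In Example 2 it follows because the $\widehat\Sigma_i$ are positive definite rational matrices. Thus $\log(1/s)$ can be taken polynomially bounded.

Consider a fully coloured simplex, and let $x$ be its vertex of colour $p+1$. Comparison with the vertex of colour $i$ gives $|G_i(x)|\le2\varepsilon'$, so $\|G(x)\|\le\varepsilon/8$. By orthogonality,

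$$
\|G\|^2=(1-\vartheta)^2\|x\|^2+\vartheta^2\|F\|^2 .
$$

If $\|x\|_\infty\ge1$, it follows that $\vartheta\ge7/8$ and $\|F(x/\|x\|)\|\le\varepsilon/7$.

Otherwise $G$ is the identity on the simplex. Every coordinate then takes both a negative and a nonnegative value, so the first vertex is $-s(1,\dots,1)$. Colours are nondecreasing along the vertices, which forces $\pi$ to be the identity. This is the starting simplex, and it is indeed fully coloured.

Call a facet coloured $1,\dots,p$ a door. A simplex has one door if it is fully coloured, and otherwise zero or two. The triangulation and the boundary colours are invariant under $x\mapsto-x$, so we may identify each boundary door with its antipode. Join each door to the two simplices that it bounds. The endpoints of this graph are exactly the fully coloured simplices. This proves termination, correctness and membership in PPA.

For a door with vertices $v_1,\dots,v_p$ in colour order, in a simplex with remaining vertex $v$, call the door an exit if $\det(v_1-v,\dots,v_p-v)>0$ and an entrance otherwise. An interior door has opposite types on its two sides. Two doors of one simplex also have opposite types, since they differ by exchanging two vertices. Finally, $x\mapsto-x$ multiplies the determinant by $(-1)^p$. For odd $p$, boundary exits are therefore identified with entrances, and the graph is consistently directed. ∎

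## C Proof of Theorem 2

Only hardness remains. We start from a problem in two dimensions and evaluate it by quadratic instructions that tolerate errors. We then form a square quadratic system with one known zero and divide that zero out.

The letter $P$ denotes a polynomial bound in the length of the original instance, and may change from line to line. Constants in $O(\cdot)$ are absolute.

### C.1 Two problems in dimension two

In both problems below, a circuit labels a square grid of exponential side length.

* The left side has colour 1, the rest of the bottom side has colour 2, and the rest of the boundary has colour 3. Finding a cell with all three colours is PPAD-complete (Chen and Deng, 2009).
* The labels are $\pm1,\pm i$, and antipodal boundary points have opposite labels. Finding a cell with two opposite labels is PPA-complete (Aisenberg, Bonet and Buss, 2020).

Let $\mathcal M=\{(rw,w^2):r\in\mathbb R,\ |w|=1\}\subset\mathbb C^2$. This is a Möbius band.

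**Lemma 1.** *There is an absolute $c_0>0$ with the following property. From an instance of any PPA problem one can construct in polynomial time a polynomial-time computable, $2^m$-Lipschitz map $\Phi:[-1,1]^4\to\mathbb C$, with $m\le P$ and $|\Phi|\le1/4$, such that any point satisfying*

$$
|\zeta-\Phi(\zeta,\omega)|\le c_0,\qquad \operatorname{dist}\{(\zeta,\omega),\mathcal M\}\le c_0
$$

*yields a solution. For a PPAD problem, $\Phi$ can be taken independent of $\omega$, and the second condition is unnecessary.*

*Proof.* Scale the grid to $[-1,1]^2\subset\mathbb C$. We construct maps bounded by 3, and at the end replace $\Phi(\zeta,\omega)$ by $\Phi(12\zeta,\omega)/12$.

In the first problem, replace the colours by $1,i,-1-i$ and interpolate bilinearly to obtain $f$. On a cell missing a colour, $|f|\ge5^{-1/2}$. Put $\Phi(\zeta)=\zeta'+f(\zeta')$, where $\zeta'$ is the nearest point of the square. On the boundary, $f$ has nonpositive inner product with every outward normal. Hence $|\zeta-\Phi(\zeta)|\ge|f(\zeta')|$, and a small residual locates a solution.

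In the second problem, the bilinear interpolant $f$ is odd on the boundary and satisfies $|f|\le1$. On a cell without opposite labels, $|f|\ge2^{-1/2}$. If $|f(0)|<2^{-1/2}$, the instance is solved. Otherwise divide $f$ by $f(0)$. Then $f(0)=1$, $|f|\le2^{1/2}$, and any point with $|f|<2^{-1/2}$ still locates a solution. For $r\ge0$ define

$$
\Phi(rw,w^2)=\begin{cases}w\big[r-f\{(1-r)w/\|w\|_\infty\}\big],&r\le1,\\ 0,&r\ge1.\end{cases}
$$

Oddness makes this well defined at $r=0$, and it is continuous at $r=1$. The residual $|\zeta-\Phi|$ equals $|f|$ at the displayed argument when $r\le1$, and is at least 1 otherwise.

To extend $\Phi$ off $\mathcal M$, put $w^2=\omega/|\omega|$ and $\Pi(\zeta,\omega)=(\operatorname{Re}(\bar w\zeta)w,w^2)$. Use the extension $\min(1,2|\omega|)\,\Phi\circ\Pi$. On the relevant bounded set, the derivative of $\Pi$ is $O(1/|\omega|)$, so the extension is Lipschitz with at most exponential constant. Within distance $c_0$ of $\mathcal M$, the map $\Pi$ moves points by $O(c_0)$ and does not change $\Phi$. ∎

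### C.2 Quadratic programs that tolerate errors

A *program* with inputs $\xi$ is a list of instructions $y_j=q_j(\xi,y_1,\dots,y_{j-1})$, with some $y_j$ designated as outputs. Each $q_j$ is a rational polynomial of degree at most two whose coefficients have absolute sum at most 3. Inputs occur only in linear terms.

For $0\le\chi\le1$, a *$(\chi,\eta)$-run* is a real vector $(\xi,y)$ with

$$
\|\xi\|_\infty\le1+3\eta,\qquad |y_j-\chi q_j|\le\eta\quad\text{for all }j.
$$

The program is *bounded* if, in every such run and for every $\chi$, we have $\|y\|_\infty\le2$ and all outputs have modulus at most $1+3\eta$. Bounded programs can be composed.

The next lemma uses the averaging device of Daskalakis et al. (2009).

**Lemma 2.** *Let $\Gamma=M^{-1}\mathbb Z\cap[-1,1]$, let a Boolean circuit compute $\varphi:\Gamma^k\to\Gamma^l$, and let $\eta\le1/(200kM^2)$. One can construct a bounded program, of size polynomial in the circuit size, $k$, $M$ and $\log(1/\eta)$, whose output in every $(1,\eta)$-run is within $3/M$, in each coordinate, of a convex combination of the values*
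$$\{\varphi(g):g\in\Gamma^k,\ \|g-\xi\|_\infty\le1/M\}.$$

*Proof.* An *amplifier* consists of the instructions $a=u^2$ and $y=(3u-au)/2$. Put $A(u)=(3u-u^3)/2$. In any run with $|u|\le1.1$,

$$
|y-\chi^{1/2}A(\chi^{1/2}u)|\le2\eta,\qquad |y|\le1+2\eta,\qquad |a|\le2 .
$$

Moreover, $A(u)\ge11u/8$ on $[0,1/2]$, and $|1-A(u)|\le\frac58|1-u|$ on $[1/2,1.1]$. When $\chi=1$, a chain of $O(\log(1/\eta))$ amplifiers therefore sends any $u$ with $16\eta\le|u|\le1.1$ to within $6\eta$ of its sign. Applied to $(1-u-v)/4$, this chain is a NAND gate on signals within $6\eta$ of $\pm1$.

Make $S=kM$ copies of the following computation. Copy $s\in\{0,\dots,S-1\}$ amplifies $(\xi_j-t)/3$ for every $j$ and every threshold

$$
t=(a+s/S)/M,\qquad a=-M,\dots,M-1.
$$

The correct signs determine a point $g\in\Gamma^k$ within $1/M$ of $\xi$: take $g_j$ to be $-1$ plus $1/M$ times the number of thresholds below $\xi_j$. NAND gates then compute $\varphi(g)$, representing each coordinate as the mean of $2M$ signs. The program outputs the mean of the corresponding signals over all copies.

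Every amplifier input has modulus at most $1.1$ for every $\chi$, so the program is bounded. For $\chi=1$, a comparison can fail only if $|\xi_j-t|<51\eta$. Distinct thresholds are at least $200\eta$ apart, so at most $k$ copies are affected. The total error is at most $(2+2\eta)k/S+7\eta\le3/M$. ∎

A fixed grid cannot resolve the map in Lemma 1. Chen et al. (2009) exchange precision for dimension by folding the domain. We make the same exchange using the classical shadowing property of angle doubling.

**Lemma 3.** *Fix $c>0$. Let $\varphi:[-1,1]^4\to[-1,1]^2$ be polynomial-time computable and $2^m$-Lipschitz, with $m\le P$. One can construct in polynomial time a number $\eta\in[1/P,c]$ and a bounded program with the following property. From any $(1,\eta)$-run one can compute $\widehat\xi\in[-1,1]^4$ such that*

$$
\|\widehat\xi-\xi\|\le c,\qquad \|\mathrm{output}-\varphi(\widehat\xi)\|\le c.
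$$

*Proof.* Take $M$ to be a large constant. For each input coordinate $\xi_j$, apply Lemma 2 successively to compute complex numbers

$$
z_0=e^{i\xi_j}+O(1/M),\qquad z_{l+1}=(z_l/|z_l|)^2+O(1/M)\quad(0\le l<m).
$$

The constants do not depend on $l$, because every step renormalizes.

Let $g$ be any grid vector within $1/M$, coordinatewise, of the vector of all these numbers. For one input coordinate, write $a_l=\arg g_l$. On the circle $\mathbb R/2\pi\mathbb Z$ we have $a_{l+1}=2a_l+O(1/M)$. Set $\widehat a_m=a_m$, and let $\widehat a_l$ be the solution of $2\widehat a_l=\widehat a_{l+1}$ nearest to $a_l$. Then

$$
\operatorname{dist}(\widehat a_l,a_l)\le\tfrac12\operatorname{dist}(\widehat a_{l+1},a_{l+1})+O(1/M),
$$

so all these distances are $O(1/M)$. Define $\widehat\xi_j(g)$ by clipping $\widehat a_0\in(-\pi,\pi]$ to $[-1,1]$. It is within $O(1/M)$ of $\xi_j$.

Now compare two such grid vectors. The differences between their angles $\widehat a_l$ have real representatives $\Delta_l=O(1/M)$, and $\Delta_{l+1}=2\Delta_l$ modulo $2\pi$. For large $M$ this equality holds in $\mathbb R$. Therefore $\Delta_0=O(2^{-m}/M)$, and all the values $\varphi\{\widehat\xi(g)\}$ agree to within $O(1/M)$.

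Apply Lemma 2 once more, to a circuit computing $g\mapsto\varphi\{\widehat\xi(g)\}$ to accuracy $O(1/M)$. Its values on other grid vectors are immaterial. This block has $8(m+1)$ real inputs, so an inverse polynomial $\eta$ serves for all blocks. Rounding the $z_l$ in a run gives the required $\widehat\xi$. ∎

### C.3 A quadratic system with one known zero

**Lemma 4.** *From an instance of a PPAD problem, or of a PPA problem, one can construct in polynomial time a vector $\mathcal E$ of $p$ rational quadratic forms on $\mathbb R^{p+1}$, with $p$ odd in the first case and even in the second. It has a known rational zero $Z^*$ with first coordinate 1. The coefficients and $\|Z^*\|$ are at most $P$. Every unit vector $Z$ with $\sigma=\|\mathcal E(Z)\|\le1/P$ satisfies one of the following:*

*(i) $\operatorname{dist}(Z,\mathbb RZ^*)\le P\sigma$;*

*(ii) $\operatorname{dist}(Z,\mathbb RZ^*)\ge1/P$, and $Z$ yields a solution of the instance.*

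*Proof. Step 1: closing the loop.* Let $\iota$ be the inverse of $z\mapsto2z/(1+z^2)$ on $[-1/2,1/2]$, extended by constants outside $[-4/5,4/5]$. Apply Lemma 3, with a small absolute $c$, to

$$
\varphi(u_1,u_2,\omega)=\Phi\{\iota(u_1)+i\iota(u_2),\omega\}.
$$

Let $x\in\mathbb R^\nu$ list the program variables together with $\zeta_j,s_j,u_j$ for $j=1,2$, and write $\zeta=\zeta_1+i\zeta_2$. Define $q(x,\omega)\in\mathbb R^\nu$ by the program instructions and the assignments

$$
s_j\leftarrow\zeta_j^2,\qquad u_j\leftarrow2\zeta_j-u_js_j,\qquad \zeta\leftarrow\mathrm{output}.
$$

Suppose that $|\omega|=1$, $0\le\chi\le1$ and

$$
\|x-\chi q(x,\omega)\|_\infty\le\eta. \tag{3}
$$

Eliminating $s_j$ shows that $u_j$ is within $3\eta$ of $2\chi\zeta_j/(1+\chi^2\zeta_j^2)$, however large $\zeta_j$ is. Hence the program inputs are admissible. Boundedness of the program then bounds $\zeta_j$ and $s_j$ as well, and gives $\|x\|_\infty\le2$.

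If $\chi=1$, then $|\zeta_j|\le1/4+c+\eta\le1/2$. Lemma 3 therefore supplies a point $(\widehat\zeta,\widehat\omega)$ with

$$
\|(\widehat\zeta,\widehat\omega)-(\zeta,\omega)\|=O(c),\qquad |\widehat\zeta-\Phi(\widehat\zeta,\widehat\omega)|=O(c). \tag{4}
$$

*Step 2: the system.* Consider first the PPA case. Put $v=(\chi,x,\tilde x)\in\mathbb R^{2\nu+1}$, $v^*=(0,0,q(0,1))$ and $\theta=c'\eta/\nu$, with $c'$ a small absolute constant. For $|w|=1$ and $r\in\mathbb R$, impose

$$
\begin{gathered}
x=\chi\tilde x,\qquad \tilde x=q(x,w^2),\qquad rw=\zeta+1-\chi,\\
\chi^2-\chi+\theta\{\|v-v^*\|^2+|r-w|^2\}=0.
\end{gathered}\tag{5}
$$

One solution is $(w,r,v)=(1,1,v^*)$.

Introduce homogeneous coordinates $Z=(w,r,y)\in\mathbb C\times\mathbb R\times\mathbb C^{2\nu+1}$, with $\operatorname{Re}w$ first. Keep the terms $w^2$, $rw$ and $|r-w|^2$, which are already quadratic. In the remaining terms make the replacements

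$$
1\mapsto|w|^2,\qquad v_j\mapsto\operatorname{Re}(y_j\bar w),\qquad v_jv_k\mapsto\operatorname{Re}(y_j\bar y_k).
$$

Append the equations $\operatorname{Im}(y_j\bar w)=0$. This gives $p=4\nu+4$ real quadratic forms in $p+1$ real variables, vanishing at $Z^*=(1,1,v^*)$.

In the PPAD case, use $q(x,1)$, and delete the equation for $rw$ and the term $|r-w|^2$. Homogenize with real $w$ and $y$. This gives $p=2\nu+1$ forms in $p+1$ variables. The rest of the proof applies with the statements about $r$ and $\omega$ omitted.

*Step 3: approximate zeros.* On the unit sphere, the form arising from the last equation of (5) is at least $\theta-P|w|$. A sufficiently small $\sigma$ therefore forces $|w|\ge1/P$. Rescale to $|w|=1$, and write $y_j=(v_j+iv_j')w$. All coordinates are now at most $P$. The appended equations give $\|v'\|\le P\sigma$, and consequently (5) holds with error at most $P\sigma$.

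Its last equation puts $\chi$ within $P\sigma$ of some $\bar\chi\in[0,1]$. Its first two give (3) for $\bar\chi$, with error $P\sigma\le\eta$. By Step 1, every coordinate of $v$ is $O(1)$, and then so is $r$. Thus

$$
\bar\chi(1-\bar\chi)\le O(c'\eta)+P\sigma.
$$

If $\chi\ge1/2$, then for small $c'$ and $\sigma$ we obtain (3) with $\chi=1$, together with $|rw-\zeta|\le\eta$. The point in (4) satisfies Lemma 1 and yields a solution. Before rescaling, the coordinate of $y$ corresponding to $\chi$ has modulus at least $|w|/2\ge1/P$, whereas it vanishes on $\mathbb RZ^*$. This is (ii).

If $\chi<1/2$, put $t=|\chi|+P\sigma$. The equations in (5) give, in order,

$$
\|x\|_\infty=O(t),\quad |r-w|=|rw-1|=O(t),\quad |w^2-1|=O(t),\quad \|\tilde x-q(0,1)\|_\infty=O(t).
$$

The last equation now gives $|\chi|/2\le P\sigma+O(\theta\nu t^2)$. Since $\theta\nu$ is small, $|\chi|\le P\sigma$. The rescaled $Z$ is therefore within $P\sigma$ of $\pm Z^*$, which proves (i). ∎

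### C.4 Dividing out the known zero

Since $\mathcal E(Z^*)=0$, there is a rational $p\times p$ matrix $D$ such that

$$
\mathcal E\{tZ^*+(0,b)\}=tDb+\mathcal E(0,b).
$$

For unit $b$, the vector $(0,b)$ has distance at least $1/\|Z^*\|$ from $\mathbb RZ^*$. Apply Lemma 4 to the normalization of $Z^*+s(0,b)$ and let $s\to0$. Only (i) can hold, and it gives $\|Db\|\ge1/P$. Hence $\|D^{-1}\|\le P$.

Define $H(b)=D^{-1}\mathcal E(0,b)$. Suppose that $\|Q_bH(b)\|\le\varepsilon$, and put

$$
Z=-\{b^\top H(b)\}Z^*+(0,b).
$$

Then $\mathcal E(Z)=DQ_bH(b)$ has norm at most $P\varepsilon$. Also $\|Z\|\le P$ and $\operatorname{dist}(Z,\mathbb RZ^*)\ge1/P$. For a sufficiently small inverse polynomial $\varepsilon$, alternative (i) is impossible for $Z/\|Z\|$, so $Z$ yields a solution. Dividing $H$ and $\varepsilon$ by a polynomial makes all entries at most one. ∎

## D Proof of Theorem 3

We reduce from Theorem 2 without changing $p$. Take $H_{ijk}=H_{ikj}$, and define symmetric matrices by $(S_j)_{ik}=H_{ijk}+H_{kji}-H_{jik}$. Expanding each $S_j$ in the matrices $vv^\top$, with $v=(e_i+e_k)/2$ and $i\le k$, gives

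$$
H(b)=\sum_{j=1}^pb_jS_jb=\sum_{l=1}^J(a_l^\top b)(v_l^\top b)v_l,\qquad J=p(p+1)/2. \tag{6}
$$

After a polynomial rescaling, $\|a_l\|\le1$.

For each $l$, include the following subjects:

* one with covariate $a_l$, failing at time $3l-2$;
* $m_1$ with covariate $v_l$ and $m_1$ with covariate $-v_l$, censored at time $3l-1$;
* one with covariate $-a_l$, failing at time $3l$.

There are $n_0=2J(m_1+1)$ such subjects. We add a background group censored at time $3J+1$. The bounds below are uniform in $b$, with constants depending only on the kernel.

*Example 1.* The background consists of $m_2$ subjects at the origin. For large $h$, the kernel mean at a failure with covariate $a$ is

$$
\frac{\sum_x xK\{b^\top(x-a)/h\}}{m_2K(b^\top a/h)}+O(n_0^2/m_2^2),
$$

where the sum is over the subjects at risk outside the background. Add the residuals of the two failures in block $l$. Their leading terms $a_l$ and $-a_l$ cancel. The contributions of later blocks to the displayed sums cancel by symmetry, and those of the two failing subjects are $O(1/m_2)$. With $s=b^\top v_l/h$ and $t=b^\top a_l/h$, the subjects censored between the failures contribute

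$$
-\frac{m_1}{m_2}\,\frac{K(s-t)-K(s+t)}{K(t)}\,v_l=-\frac{m_1}{m_2}\left\{\frac{4\kappa st}{K(0)}+O(h^{-4})\right\}v_l.
$$

Therefore

$$
\widehat\psi_K(b)=-\frac{4\kappa m_1}{K(0)nm_2h^2}\left\{H(b)+O\!\left(\frac J{h^2}+\frac{Jh^2}{m_1}+\frac{Jh^2n_0^2}{m_1m_2}\right)\right\}.
$$

*Example 2.* The background consists of $m_2$ subjects at each of $\pm e_1,\dots,\pm e_p$. At every failure the risk-set mean is $O(1/m_2)$, and the covariance is proportional to $I+E$, where

$$
E=\frac1{2m_2}\sum_xxx^\top+O(m_2^{-2}),\qquad \|E\|=O(n_0/m_2).
$$

Between the two failures of block $l$, the matrix $E$ decreases by $(m_1/m_2)v_lv_l^\top+O(1/m_2)$. Since

$$
\frac{(I+E)b}{1+b^\top Eb}=b+Q_bEb+O(\|E\|^2), \tag{7}
$$

adding the residuals gives

$$
\widehat\psi_L(b)=-\frac{m_1}{nm_2}\left\{Q_bH(b)+O\!\left(\frac J{m_1}+\frac{Jn_0^2}{m_1m_2}\right)\right\}.
$$

In both cases, choose $h$, $m_1$ and $m_2$ in that order, as sufficiently large polynomials. The error inside the braces is then smaller than any prescribed inverse polynomial, while the factor outside has modulus at least $1/P$. A root at inverse polynomial tolerance thus solves the tensor problem. Increasing $m_2$ gives the assertion about covariances. Membership is Proposition 1. ∎

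## E Proofs of Theorem 4 and Example 3

*The population field.* On an interval containing failures, the total hazard is the constant $2/p$. The risk-set law is therefore constant there, and equals $N(0,\Omega^{-1})$ for the corresponding $\Omega$. Also

$$
\operatorname{pr}(Y\ge\tau)=e^{-4}(\det\Omega_p)^{-1/2}\ge e^{-9/2}.
$$

Under $N(0,\Omega^{-1})$, Gaussian integration by parts gives $E\{X\sin(e_j^\top\Omega X)\}=e^{-\Omega_{jj}/2}e_j$, and $\Omega_{jj}\le2$. We can therefore choose $\alpha_j,\alpha_j'\in(0,1]$ so that $E\int X\,dN$ over the two intervals equals $e^{-6}e_j/p$ and $-e^{-6}e_j/p$, respectively. Put $\Sigma_j=\Omega_j^{-1}$ and $H(b)=\sum_jb_jS_jb$. By (7),

$$
\Psi(b)=\frac{e^{-6}}p\sum_{j=1}^pb_j\left(\frac{\Sigma_jb}{b^\top\Sigma_jb}-\frac{\Sigma_{j-1}b}{b^\top\Sigma_{j-1}b}\right)=-\frac{e^{-6}\rho}p\{Q_bH(b)+O(p^3\rho)\}. \tag{8}
$$

Adding a multiple of $I$ to $S_j$ does not change $Q_bH(b)$. By (6), every field in Theorem 2 occurs in (8), after a polynomial rescaling.

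*The sampling error.* Put $R=p^{1/2}+2(\log n)^{1/2}$. Consider events that specify $\delta$, or leave it free, and restrict $Y$, $b^\top X$ and $a^\top X$ to intervals, for unit $a$ and $b$. They form a class of Vapnik–Chervonenkis dimension $O(p)$. By the standard uniform deviation bound and Gaussian concentration, with probability $1-O(1/n)$ their empirical frequencies all have error $O(Rn^{-1/2})$, and $\max_i\|X_i\|\le R$.

The Gaussian kernel is a mixture of indicators of intervals. Integrating over these intervals and over the levels of $a^\top X$ shows that the numerator and denominator of the smoother, divided by $nh$, have errors $O(R^2n^{-3/10})$ and $O(Rn^{-3/10})$. The bounds are uniform in the direction, time, evaluation point $z$ and bandwidth.

If the risk-set covariance is $\Sigma$, the ratio of the two expectations is $\Sigma bz/(b^\top\Sigma b+h^2)$. The expected denominator is at least a constant times $e^{-z^2}$. Since the smoother has norm at most $R$, its error is $O(R^2n^{-1/5})$ whenever $z^2\le(\log n)/10$. Uniformly in $b$, the proportion of subjects outside this range is $O(n^{-1/20})$, and each contributes an error $O(R)$.

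After replacing the smoother by the true conditional mean, what remains is a sum of $2p$ empirical means, multiplied by matrices of bounded norm. Each mean has error $O(R^2n^{-1/2})$. For $n\ge p^{40}$ it follows that

$$
\sup_b\|\widehat\psi_K(b)-\Psi(b)\|=O(R^2n^{-1/5}+Rn^{-1/20}+pR^2n^{-1/2})=o(n^{-1/30}). \tag{9}
$$

Part (a) follows from Theorem 1 and (9).

For (b), take a tensor instance from Theorem 2 with inverse polynomial tolerance $\varepsilon$. Choose $\rho$ to be a small multiple of $\varepsilon/p^3$, and then a polynomially large $n$ for which $n^{-\gamma}$ is at most a small multiple of $\rho\varepsilon/p$. The hazards are explicit, so the sample can be simulated to any polynomial number of bits in polynomial time. By (8) and (9), the assumed algorithm solves the tensor instance with probability at least $1/3$. Its answer can be checked and the experiment repeated. ∎

For Example 3, take $H(b)=(b_1^2,\dots,b_p^2)^\top$, up to scale. Its eigenlines are spanned by the nonzero vectors $x\in\{0,1\}^p$. At $b=x/\|x\|$, the derivative of $Q_bH(b)$ is the restriction of $\{2\operatorname{diag}(x)-I\}/\|x\|$ to $x^\perp$, which is nonsingular. The exact expression in (8) is smooth in $(b,\rho)$, so $\Psi/\rho$ converges in $C^1$ to a nonzero multiple of $Q_bH(b)$ as $\rho\to0$. Compactness and the implicit function theorem give exactly $2^p-1$ nonsingular roots, up to sign, for small $\rho$. ∎

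## References

Aisenberg, J., Bonet, M. L. and Buss, S. (2020). 2-D Tucker is PPA complete. *J. Comput. System Sci.* **108**, 92–103.

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.* **46**, 517–544.

Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M. and Taherijam, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.

Chen, X. and Deng, X. (2009). On the complexity of 2D discrete fixed point problem. *Theoret. Comput. Sci.* **410**, 4448–4456.

Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *J. ACM* **56**, article 14.

Daskalakis, C., Goldberg, P. W. and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM J. Comput.* **39**, 195–259.

Deng, X., Edmonds, J. R., Feng, Z., Liu, Z., Qi, Q. and Xu, Z. (2016). Understanding PPA-completeness. *Proc. 31st Conference on Computational Complexity*.

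Dol'nikov, V. L. (1992). A generalization of the ham sandwich theorem. *Math. Notes* **52**, 771–779.

Goldberg, P. W. and Hollender, A. (2021). The hairy ball problem is PPAD-complete. *J. Comput. System Sci.* **122**, 34–62.

Grigni, M. (2001). A Sperner lemma complete for PPA. *Inform. Process. Lett.* **77**, 255–259.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* **60**, article 45.

Jeřábek, E. (2016). Integer factoring and modular square roots. *J. Comput. System Sci.* **82**, 380–394.

Kaplan, J. L. and Yorke, J. A. (1979). Nonassociative, real algebras and quadratic differential equations. *Nonlinear Anal.* **3**, 49–51.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107**, 168–179.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.* **48**, 498–532.

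Sun, Q., Zhu, R., Wang, T. and Zeng, D. (2017). Counting process based dimension reduction methods for censored outcomes. arXiv:1704.05046.

Zhao, G., Ma, Y. and Lu, W. (2017). Efficient estimation for dimension reduction with censored data. arXiv:1710.05377.

Živaljević, R. T. and Vrećica, S. T. (1990). An extension of the ham sandwich theorem. *Bull. London Math. Soc.* **22**, 183–186.
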